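# The Variance Cost of Asymptotic Identification in Nonparametric Instrumental Variable Models with Randomly Drawn Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

When $K$ past experiments serve as instruments, a linear functional of the structural function is usually not identified. Van der Laan, Kallus and Bibaut (2025) target its value at the minimum-norm solution and argue that this is efficient once the identification gap closes. We study experiments drawn independently from a complete population that strongly identifies the functional, assuming overlap and homoskedastic errors.

Our main result is a finite-sample lower bound on the dispersion of any weights that nearly minimize the gap. It requires a two-sided sieve condition on the singular functions, but no independence between them. Let $V$ be the efficiency bound of the population. For power-law singular values, the minimum-norm variance stays above $V$. More generally, unless the singular values decay faster than every polynomial, that variance can converge to $V$ only if the worst-case gap is at least $K^{-1/2-o(1)}$. Such a gap dominates the standard error when experiment sizes grow polynomially in $K$.

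In an explicit family with squared singular values proportional to $j^{-a}$, $a>1$, the minimum-norm variance converges to exactly $aV$. For experiment sizes that diverge within an explicit range, $V$ is the asymptotic minimax variance over a ball in a reproducing kernel Hilbert space containing the dual solution, and a ridge jackknife estimator attains it.

**Keywords:** nonparametric instrumental variables; many instruments; minimum-norm solution; efficiency bounds; balancing weights; benign overfitting

## 1 Introduction

Instrumental variables identify causal effects under unmeasured confounding through conditional moment restrictions (Newey and Powell, 2003). Organizations that run many experiments have a natural instrument, namely the experiment to which a unit was assigned. It can be used to learn how short-term outcomes affect a long-term outcome, and so to forecast the long-term effect of a new intervention (Peysakhovich and Eckles, 2018; Bibaut, Kallus and Lal, 2024).

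A collection of $K$ experiments supplies only $K$ restrictions on an unknown function. Van der Laan, Kallus and Bibaut (2025), henceforth VKB, therefore replace the causal target by its value at the minimum-norm solution. This amounts to weighting the past experiments so that they imitate the new one as closely as possible. The remaining discrepancy is the *identification gap*. VKB derive an efficiency bound for the substitute target under a surjectivity condition. Their Section 7.3 adopts it as the benchmark for the causal target when the gap is negligible.

We ask how far that benchmark can be improved when the experiments are a random sample from a population. The population then has its own ideal weights. The minimum-norm weights depart from these in order to cancel accidental imbalances in the sample, and each cancelled imbalance adds variance. We show that closing the gap quickly requires cancelling a number of imbalances proportional to $K$.

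### 1.1 Contributions of this work

The results use the overlap, identification and sieve conditions P1–P3 of Section 2.

**A lower bound for every weighting.** Theorem 1 bounds from below the distance between the population weights and any weights that nearly minimize the gap. It holds for each individual functional, in finite samples, and for arbitrary singular values.

**A conflict between identification and efficiency.** Theorem 2 shows that the minimum-norm variance stays above $V$ for power-law spectra. Among spectra that do not decay faster than every polynomial, convergence to $V$ forces a worst-case gap of at least $K^{-1/2-o(1)}$. For power-law spectra, two hypotheses of VKB's central limit theorem also cannot hold together, whatever the experiment size.

**Exact variance ratios.** For experiments with independent wavelet coefficients, Theorem 3 shows that the ratio to $V$ can converge to any number in $[1,\infty]$. The same family shows that Theorem 1 has the right order in two different regimes.

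**The attainable variance.** Theorem 4 shows that $V$ is the exact minimax constant over a kernel ball, for diverging experiment sizes in a stated range. Surjectivity plays no role. The improvement over VKB's benchmark is therefore uniform over a fixed class of structural functions.

Section 2 gives the model, Section 3 the lower bounds and examples, and Section 4 the minimax theorem. Proofs are in the appendices.

## 2 Problem set-up

### 2.1 Data structure and causal parameter

Experiment $k$ has an unobserved type $z_k$, and the types are i.i.d. with law $G$. Given the types, the experiments are independent, and each contains $n\ge2$ i.i.d. units $(X_{ki},Y_{ki})$. Put $N=nK$. Conditionally on the types, this is VKB's fixed-instrument design with equal cell sizes.

Let $\mu$ be the marginal law of $X\in\mathbb R^d$, and let $p_z$ be the $\mu$-density of $X$ in an experiment of type $z$. Write $p_k=p_{z_k}$ and $\bar p_K=K^{-1}\sum_kp_k$. The outcome satisfies
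$$Y=h^\star(X)+\varepsilon,\qquad E[\varepsilon\mid z]=0,\qquad E[\varepsilon^2\mid z]=\sigma^2>0,$$
with $h^\star\in L^2(\mu)$. The error may be correlated with $X$. The target is a known functional $\psi(h^\star)=\langle\alpha,h^\star\rangle$.

Unmarked norms and inner products are those of $L^2(\mu)$ or $L^2(G)$. Define $Th(z)=\langle p_z,h\rangle$, with adjoint $T^*g=E[g(z)p_z]$.

**P1)** *(Overlap)* The densities $p_z$ are uniformly bounded above and away from zero. For some $\gamma>0$, $\|\bar p_K-1\|_\infty=O_p(K^{-\gamma})$.

**P2)** *(Identification in the population)* The operator $T$ is injective and has infinite rank. Moreover $\alpha=T^*q$, where $q=T\beta\ne0$ for some $\beta\in L^2(\mu)$.

The second part of P2 is the strong identification condition of Bennett et al. (2022), imposed on the population. Under P1 and P2, $q$ is bounded and $T$ is Hilbert–Schmidt. Hence
$$p_z=\sum_{j\ge1}\sqrt{\lambda_j}\,\phi_j(z)\,\chi_j,\qquad 1=\lambda_1\ge\lambda_2\ge\dots>0,$$
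for orthonormal systems $(\phi_j)$ and $(\chi_j)$.

**P3)** *(Sieve condition)* For some $\zeta\ge1$, almost surely $J/\zeta\le\sum_{j\le J}\phi_j(z)^2\le\zeta J$ for all $J$.

The upper bound in P3 is the usual condition on a basis in series estimation. It prevents the leading singular functions from concentrating on rare types of experiment.

If the type were an observed instrument, the efficiency bound would be
$$V=\sigma^2\|q\|^2$$
(Severini and Tripathi, 2012).

**Example 1 (Random intended doses).** Let $z$ be uniform on a torus and let $X=z+U$ modulo one. The deviation $U$ is independent of $z$ and may be confounded with $Y$. Suppose its density is positive and Hölder continuous, with no vanishing Fourier coefficient. Then P1 holds and $T$ is injective. The $\phi_j$ are the constant and the sine–cosine pairs, so P3 holds with $\zeta=2$.

**Example 2 (Experiments that act at all scales).** Let $\chi_1=1,\chi_2,\dots$ be the Haar basis of $L^2[0,1]$. Let $z=(\xi_j)_{j\ge2}$ consist of independent random signs, and set
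$$p_z=1+\sum_{j\ge2}\sqrt{\lambda_j}\,\xi_j\chi_j .$$
For $j\ge2$ we consider three spectra:
$$\lambda_j=c_0j^{-a}\ \ (a>1),\qquad \lambda_j=c_0e^{-j},\qquad \lambda_j=\frac{c_0}{j\log^4j}.$$
Here $c_0$ is small enough that $1/2\le p_z\le3/2$. Let $\alpha$ be a nonzero finite combination of Haar functions, such as a histogram density for $X$ in a new experiment. Then P1–P3 hold, as verified in Appendix B.4.

### 2.2 Notation and the minimum-norm weights

Write $\langle f,g\rangle_K=K^{-1}\sum_kf(z_k)g(z_k)$, and use the same notation for vectors indexed by experiments. For $w\in\mathbb R^K$, define the imbalance and the excess dispersion
$$r_w=\alpha-\sum_kw_kp_k,\qquad \mathcal E(w)=\frac1K\sum_k\{Kw_k-q(z_k)\}^2 .$$
Let $\Pi$ be the $L^2(\mu)$ projection onto the span of $p_1,\dots,p_K$.

VKB work in $L^2(\bar p_K\mu)$, where the Riesz representer is $\alpha/\bar p_K$. Their dual solution is $q_K=Kw^K$, where $w^K$ is the shortest minimizer in
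$$\delta_K^2=\min_w\int r_w^2/\bar p_K\,d\mu .\tag{1}$$
Their approximating functional is $\psi_K(h)=\sum_kw_k^K\,Th(z_k)$. Thus $\delta_K$ is the largest value of $|\psi_K(h)-\psi(h)|$ over the unit ball of $L^2(\bar p_K\mu)$. We call it the *worst-case gap*.

Let $h_K$ be the minimum-norm solution. The variance in VKB's central limit theorem is
$$\sigma_K^2=\frac1K\sum_kq_K(k)^2\operatorname{Var}_k\{Y-h_K(X)\},$$
where $\operatorname{Var}_k$ is the variance within experiment $k$. Their efficient influence function has one further term, which is zero when $h^\star=0$. At such laws, under surjectivity, $\sigma_K^2$ is exactly their efficiency bound.

Put $\mathcal E_K=\mathcal E(w^K)$.

**Lemma 1 (Excess variance).** *Under P1 and P2,*
$$\|q_K\|_K^2=\|q\|^2+\mathcal E_K+O_p(K^{-1/2}),\qquad \frac{\sigma_K^2}{V}=\{1+o_p(1)\}\Big(1+\frac{\mathcal E_K}{\|q\|^2}\Big).$$

In particular, $\sigma_K^2\to V$ in probability if and only if $\mathcal E_K\to0$ in probability.

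We summarize the spectrum by
$$\Lambda_J=\sum_{j>J}\lambda_j,\qquad D(\tau)=\sum_j\min(1,\lambda_j/\tau).$$
The notation $A_K\asymp_pb_K$ means that $A_K/b_K$ and $b_K/A_K$ are both $O_p(1)$.

### 2.3 Connections to prior work

The weights $w^K$ are unregularized balancing weights. Hirshberg and Wager (2021) show that regularized balancing weights converge to their population counterpart. Abadie and Imbens (2006) show that matching with a fixed number of neighbors loses a constant factor in efficiency, which is close in spirit to our conclusion. The $w^K$ are also kernel quadrature weights. Bach (2017) bounds the quadrature error at random nodes, and we use a version of his bound. Karvonen, Kanagawa and Särkkä (2019) give upper bounds on the size of the weights for Sobolev kernels.

The closest lower bounds concern ridgeless regression. Bartlett, Long, Lugosi and Tsigler (2020) characterize benign overfitting through effective ranks, assuming independent sub-Gaussian coordinates. We take the effective-rank condition in Theorem 1 from their work. For dependent coordinates, Rakhlin and Zhai (2019) and Buchholz (2022) prove inconsistency using the geometry of Sobolev spaces. Li, Zhang and Lin (2024) obtain a lower bound of order $K^{-\eta}$, for every $\eta>0$, under polynomial decay and an embedding condition.

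Those results bound the prediction risk, which aggregates infinitely many functionals. They do not imply that a given smooth functional loses efficiency. Theorem 1 applies to each such functional and uses neither independence nor spatial structure.

The constant $a$ in Theorem 3 is known as the overfitting coefficient of the prediction risk for power-law spectra (Mallinar et al., 2022; see Cheng and Montanari, 2024, for rigorous risk formulas). We show that it also governs VKB's bound.

Finally, Graham and Rotnitzky (2026) study how norm bounds affect the continuity and pathwise differentiability of inverse-problem functionals at a fixed law. Our comparison is along a sequence of designs with a growing number of instrument levels.

## 3 Lower bounds for weighted combinations of experiments

### 3.1 A finite-sample bound

**Theorem 1 (Cost of balance).** *Assume P1–P3. For each $\epsilon\in(0,1)$ there is $c>0$, depending only on $\epsilon,\zeta,\|q\|$ and $\|q\|_\infty$, with the following properties.*

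*(i) Suppose that $J\ge1/c$ and $J+\Lambda_J/\lambda_J\le cK$. With probability at least $1-\epsilon$, every $w\in\mathbb R^K$ satisfies*
$$\mathcal E(w)+\frac{\|\Pi r_w\|^2}{\lambda_J}\ \ge\ c\,\frac JK .$$

*(ii) Suppose that $K\ge1/c$. With probability at least $1-\epsilon$, every $w\in\mathbb R^K$ satisfies*
$$\mathcal E(w)+\frac{K\|r_w\|^2}{\Lambda_K}\ \ge\ c .$$

The term $\Pi r_w$ is the part of the imbalance that other weights could remove. It vanishes for weights that minimize $\|r_w\|$, and it is small for $w^K$. Part (i) says that removing it costs dispersion. Part (ii) says that weights with little excess dispersion leave a squared imbalance of order at least $\Lambda_K/K$.

The difficulty in (i) is that the weights balance functions which depend on the same experiments. The proof builds a space of balanced functions from half of the experiments and then resamples the other half. The two samples disagree on this space, so at least one set of weights has to move. We discard the directions in which the empirical Gram matrix is poorly conditioned. This allows $J$ to be proportional to $K$, with no logarithmic loss.

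### 3.2 Consequences for the minimum-norm functional

**Theorem 2 (Identification and efficiency).** *Assume P1–P3.*

*(a) Suppose that $\lambda_j\asymp j^{-a}$ for some $a>1$, or that the population is Example 1 on the circle with normal $U$. Then $1/\mathcal E_K=O_p(1)$. Thus $\sigma_K^2/V$ is bounded away from one in probability.*

*(b) Suppose that $\limsup_jj^B\lambda_j>0$ for some $B<\infty$. If $\sigma_K^2\to V$ in probability, then $\Lambda_{2J}/\Lambda_J\to1$, and*
$$K^{1+\eta}\delta_K^2\to\infty\quad\text{in probability, for every }\eta>0.$$

*(c) Whatever the spectrum, $\mathcal E_K$ is not $O_p\{(\log K)^{-1-\eta}\}$ for any $\eta>0$.*

Under the hypothesis of (b), suppose that $n\ge K^\eta$ for some $\eta>0$. Then the properties
$$\delta_K=o_p(N^{-1/2})\qquad\text{and}\qquad\sigma_K^2=V+o_p(1)$$
cannot both hold. The first makes the gap negligible uniformly over a ball of structural functions. For a particular $h^\star$, the gap may of course be smaller than $\delta_K$.

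The spectral restriction in (b) is used only to handle the random norm in (1). If $\bar p_K$ is replaced there by its limit $1$, the same proof gives (b) for every spectrum, and gives (a) whenever $\Lambda_J=O(J\lambda_J)$.

The theorem also restricts when VKB's sufficient conditions can hold. Let $\beta_K$ be their debiasing nuisance, which satisfies $T\beta_K(z_k)=q_K(k)$.

**Corollary 1 (The debiasing nuisance).** *Under P1–P3, $\|\beta_K\|$ is not $O_p(1)$. In the setting of Theorem 2(a), for any sequence of experiment sizes, no estimator $\widehat\beta$ satisfies both*
$$\|\widehat\beta\|_\infty=O_p(\sigma_K)\qquad\text{and}\qquad\|T(\widehat\beta-\beta_K)\|_K=o_p(1).$$

VKB's source condition A4 implies that $\|\beta_K\|$ is bounded. The two displayed requirements belong to their conditions D3 and D5(i).

### 3.3 Exact variance ratios

**Theorem 3 (Exact ratios).** *In Example 2, the following hold in probability.*

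*(a) If $\lambda_j=c_0j^{-a}$ with $a>1$, then $\sigma_K^2/V\to a$ and $\delta_K^2\asymp_pK^{-a}$.*

*(b) If $\lambda_j=c_0e^{-j}$, then $\sigma_K^2/V\to\infty$.*

*(c) If $\lambda_j=c_0/(j\log^4j)$, then $\sigma_K^2/V\to1$, $\mathcal E_K\asymp_p1/\log K$, and $\delta_K^2\asymp_p1/(K\log^3K)$.*

In (a), the variance ratio equals the exponent at which the squared gap closes. Faster identification thus makes the benchmark worse. Parts (a) and (c) match the order of Theorem 1(i). Part (c) also shows that Theorem 2(c) fails at $\eta=0$.

## 4 Efficiency theory for the causal target

### 4.1 The minimax variance

We now show that $V$ can be attained without observing the types. Let $\mathbb F$ be a separable reproducing kernel Hilbert space with bounded feature map $x\mapsto\kappa_x$. Define
$$m_z=E[\kappa_X\mid z],\qquad\Sigma=E[m_z\otimes m_z],\qquad\mathcal N(\tau)=\operatorname*{ess\,sup}_z\,\langle m_z,(\Sigma+\tau)^{-1}m_z\rangle_{\mathbb F},$$
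and put $\rho=1/(n\sqrt K)$.

**M1)** *(Dual solution)* $\beta\in\mathbb F$.

**M2)** *(Experiment size)* $n\to\infty$ and $\mathcal N(\rho)=o(\sqrt K)$.

Under P3, $\mathcal N(\tau)\lesssim D(\tau)$, as shown in Appendix C. When $\lambda_j\lesssim j^{-a}$, M2 therefore allows any diverging $n=o(K^{(a-1)/2})$. Smoother spaces can allow larger $n$.

Fix $B>0$ and $B'\ge4\sigma^4$. Let $\mathcal P$ consist of all structural functions and conditional error laws with
$$\|h^\star\|_{\mathbb F}\le B,\qquad E[\varepsilon\mid z]=0,\qquad E[\varepsilon^2\mid z]\le\sigma^2,\qquad E[\varepsilon^4\mid z]\le B'.$$

We use a ridge version of the jackknife estimators of Angrist, Imbens and Krueger (1999) and Bibaut, Kallus and Lal (2024). Set
$$\widehat\Sigma=\frac1{N(n-1)}\sum_k\sum_{i\ne j}\kappa_{X_{ki}}\otimes\kappa_{X_{kj}},\qquad\widehat b=\frac1{N(n-1)}\sum_k\sum_{i\ne j}\kappa_{X_{ki}}Y_{kj}.$$
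Let $\widehat\psi=\psi\{(\widehat\Sigma+\tau)^{-1}\widehat b\}$, or zero if the inverse does not exist. Take $\tau=\omega\rho$, where $\omega\to\infty$ slowly enough that $\omega=o(\sqrt n)$ and $\omega\mathcal N(\rho)=o(\sqrt K)$.

**Theorem 4 (Minimax variance).** *Assume P1, P2, M1 and M2. Uniformly over $\mathcal P$,*
$$\sqrt N\{\widehat\psi-\psi(h^\star)\}=\frac1{\sqrt N}\sum_{k,i}q(z_k)\varepsilon_{ki}+o_p(1).$$
*The limit is $N(0,V)$, uniformly over the members of $\mathcal P$ with $E[\varepsilon^2\mid z]=\sigma^2$. Moreover,*
$$\lim_{M\to\infty}\ \liminf_{K\to\infty}\ \inf_{\widetilde\psi}\ \sup_{\mathcal P}\ E\min\big[N\{\widetilde\psi-\psi(h^\star)\}^2,\,M\big]=V,$$
*where the infimum is over all estimators. The same holds with $\limsup$, and $\widehat\psi$ attains this value.*

### 4.2 Discussion

Theorems 3 and 4 can be applied in a setting that satisfies both surjectivity and VKB's asymptotic identification condition.

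**Corollary 2 (Improvement by any factor).** *Fix $a>1$. In Example 2, take $\lambda_j=c_0j^{-a}$ and $\|h\|_{\mathbb F}^2=\sum_jj^a\langle h,\chi_j\rangle^2$. Let $n\to\infty$ with $n=o(K^{a-1})$. Then:*

1. *the operator $h\mapsto(Th(z_k))_{k\le K}$ is almost surely surjective;*
2. *$\delta_K=o_p(N^{-1/2})$;*
3. *VKB's efficiency bound at $h^\star=0$ converges in probability to $aV$;*
4. *the conclusions of Theorem 4 hold, with minimax variance $V$.*

This does not contradict VKB's convolution theorem. That theorem concerns estimators which are regular for $\psi_K$ in a model with no bound on the structural function. Corollary 2 shows that this requirement can cost an arbitrarily large factor compared with uniform estimation over a fixed ball.

## 5 Conclusion and future work

For randomly drawn experiments, minimizing the identification gap can add variance of the same order as the efficiency bound, or of larger order. Under the conditions of Theorem 4, a small ridge penalty removes the addition and leaves negligible bias.

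We have not proved Theorem 2(b) in VKB's random norm for all spectra that decay faster than every polynomial. In that range we have Theorem 2(c), the normal dose example and Theorem 3(b). The results also leave aside deliberately chosen experiments and populations that violate P3.

## Appendix A. Proofs for Section 2

By P1, the norm in (1) is uniformly equivalent to that of $L^2(\mu)$. Hence
$$\|r_{w^K}\|\asymp\delta_K\asymp\|\alpha-\Pi\alpha\|.\tag{2}$$

**Proof of Lemma 1.** The average $\alpha_0=K^{-1}\sum_kq(z_k)p_k$ has mean $\alpha$ and bounded summands, so $\|\alpha_0-\alpha\|=O_p(K^{-1/2})$. By (2), $\|r_{w^K}\|=O_p(K^{-1/2})$ as well. Therefore
$$\sup_{\|h\|\le1}|\langle q_K-q,Th\rangle_K|=\Big\|\sum_kw_k^Kp_k-\alpha_0\Big\|=O_p(K^{-1/2}).\tag{3}$$
Expand $\|q+(q_K-q)\|_K^2$. Apply (3) to $\beta$, and use $\|q\|_K^2=\|q\|^2+O_p(K^{-1/2})$. This gives the first claim.

Almost surely, the sequence $(p_k)$ is dense in the support of its law in $L^2(\mu)$. A function orthogonal to that support lies in the kernel of $T$ and so is zero. The span of $(p_k)$ is therefore dense.

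The function $h_K$ is the $L^2(\bar p_K\mu)$ projection of $h^\star$ onto the span of the $p_k/\bar p_K$. Comparing it with $(\Pi h^\star)/\bar p_K$ gives
$$\|h_K-h^\star\|\lesssim\|h^\star-\Pi h^\star\|+\|\bar p_K-1\|_\infty\|h^\star\|=o_p(1).$$
Since the $p_k$ are uniformly bounded, $\max_k|\operatorname{Var}_k\{Y-h_K(X)\}-\sigma^2|=o_p(1)$. The second claim follows. ∎

## Appendix B. Proofs for Section 3

### B.1 Technical lemmas

Summation by parts and P3 give, for every nonincreasing summable sequence $b_j\ge0$,
$$\zeta^{-1}\sum_jb_j\le\sum_jb_j\phi_j(z)^2\le\zeta\sum_jb_j.\tag{4}$$

The second part of the next lemma is a version of Proposition 1 of Bach (2017).

**Lemma 2.** *Under P1–P3, $\|\Pi r_{w^K}\|=O_p(K^{-\gamma})\,\delta_K$. If $D(\tau_K)\log K=o(K)$, then $\delta_K^2=O_p(\tau_K)$.*

*Proof.* For $v$ in the span of the $p_k$, the normal equations of (1) give
$$\langle r_{w^K},v\rangle=\int r_{w^K}\,v\,(1-1/\bar p_K)\,d\mu.$$
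The first claim follows from P1 and (2).

For the second claim we may assume $\tau=\tau_K\le1$. Let $S=T^*T$, $S_K=K^{-1}\sum_kp_k\otimes p_k$ and $R=(S+\tau)^{-1/2}$. By (4), $\|Rp_z\|^2\le d_\tau:=\zeta D(\tau)$. The operator $RSR$ has norm in $[1/2,1]$ and trace at most $d_\tau$. Bernstein's inequality with intrinsic dimension (Tropp, 2015, Theorem 7.3.1, applied to finite truncations) gives
$$P\{\|R(S_K-S)R\|>1/2\}\le Cd_\tau e^{-K/(Cd_\tau)}\to0.$$
On the complementary event, $S_K+\tau\succeq(S+\tau)/2$. Hence
$$\|\alpha-\Pi\alpha\|^2\le\tau\langle\alpha,(S_K+\tau)^{-1}\alpha\rangle\le2\tau\langle T^*q,(S+\tau)^{-1}T^*q\rangle\le2\tau\|q\|^2.\qquad∎$$

**Lemma 3.** *Let $v_1,\dots,v_L$ be i.i.d. centered vectors in a separable Hilbert space, with covariance $\Gamma$. Suppose that $\Gamma\preceq CI$, $\operatorname{tr}\Gamma\ge J/C$, $|v_k|^2\le CJ$ and $J\le CL$. Put $x=\sum_kv_k$. With constants depending only on $C$:*

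*(i) $|x|^2\asymp LJ$ with probability $1-O(1/J)$.*

*(ii) If a random vector $g$ is independent of $x-v_k$ for some $k$, then $E\langle x,g\rangle^2\lesssim L\,E|g|^2$.*

*Proof.* We have $E|x|^2=L\operatorname{tr}\Gamma\asymp LJ$ and
$$\operatorname{Var}|x|^2\le L\,E|v_1|^4+2L^2\operatorname{tr}\Gamma^2\lesssim L^2J.$$
Chebyshev's inequality gives (i). For (ii), use $E\langle x-v_k,g\rangle^2\le CL\,E|g|^2$ and $\langle v_k,g\rangle^2\le CJ|g|^2$. ∎

### B.2 Proof of Theorem 1

Implicit constants here depend only on $\zeta,\|q\|$ and $\|q\|_\infty$.

**Part (i).** Let $\theta=(J+\Lambda_J/\lambda_J)/K\le c$ and $\phi=(\phi_1,\dots,\phi_J)^\top$. Define
$$p_z^>=\sum_{j>J}\sqrt{\lambda_j}\phi_j(z)\chi_j,\qquad k_>(z,z')=\langle p_z^>,p_{z'}^>\rangle.$$
For independent $z$ and $z'$, orthonormality and (4) give
$$Ek_>(z,z)\le\theta K\lambda_J,\qquad Ek_>(z,z')^2\le\theta K\lambda_J^2,\qquad k_>(z,z)\le\zeta\theta K\lambda_J.\tag{5}$$

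*Step 1: functions built from the first half.* Let $K_1=\lceil K/2\rceil$, and let $P_1$ denote the average over $z_1,\dots,z_{K_1}$. The matrix $A=P_1[\phi\phi^\top]$ satisfies
$$E\|A-I\|_F^2\le E|\phi|^4/K_1\lesssim\theta J.$$
Let $\mathcal U$ be the span of the eigenvectors of $A$ with eigenvalue at least $1/2$. Its codimension $b$ is at most $4\|A-I\|_F^2$, so $Eb\lesssim\theta J$.

Let $\mathsf D=\operatorname{diag}(\lambda_1,\dots,\lambda_J)$, and let $Q$ be the orthogonal projection onto $\mathsf D\,\mathcal U$. Then $I-Q$ has rank $b$. Since $\mathsf D^{-1}Q$ maps into $\mathcal U$, we can define
$$W=(A|_{\mathcal U})^{-1}\mathsf D^{-1}Q,\qquad\|W\|\le2/\lambda_J.$$
For $x\in\mathbb R^J$, set
$$h_x=P_1[(\phi^\top Wx)\,p_z]\in\operatorname{span}(p_1,\dots,p_{K_1}).$$
Because $\mathsf DAW=Q$, we have $Th_x=x^\top g$, where
$$g=Q\phi+W^\top t,\qquad t(z)=\frac1{K_1}\sum_{l\le K_1}\phi(z_l)\,k_>(z_l,z).$$

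If $z$ is independent of the first half, the summands of $t(z)$ are conditionally centered. Then P3 and (5) give $E|t(z)|^2\lesssim\theta J\lambda_J^2$. If $z$ belongs to the first half, there is also one diagonal term, of squared norm $O(\theta^2J\lambda_J^2)$. In both cases,
$$E|W^\top t(z)|^2\lesssim\theta J,\qquad E|g(z)|^2\lesssim J.\tag{6}$$
Also, $E[\phi_i(z)p_z^>]=0$ for $i\le J$. For the coordinate vectors $e_i$, it follows that
$$E\sum_{i\le J}\|h_{e_i}\|^2\le\frac J{\lambda_J}+\frac4{\lambda_J^2}\cdot\frac{\zeta J\Lambda_J}{K_1}\lesssim\frac J{\lambda_J}.\tag{7}$$

*Step 2: resampling the second half.* Draw independent copies $z_k'$ for $K_1<k\le K$, and put $z_k'=z_k$ for $k\le K_1$. A prime marks a quantity computed from this second sample. Choose
$$x=\sum_{k>K_1}\{(q\phi)(z_k)-(q\phi)(z_k')\},$$
which is independent of the first half.

The covariance of $q\phi$ is at most $\|q\|_\infty^2I$. By P3 and Bessel's inequality, its trace is at least $(J/\zeta-1)\|q\|^2$. Hence Lemma 3 applies once $c$ is small.

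Write $f=Th_x$. The two samples disagree by
$$\Delta:=\sum_k\{(qf)(z_k)-(qf)(z_k')\}=|x|^2-|(I-Q)x|^2+x^\top y,$$
where
$$y=\sum_{k>K_1}\{(qW^\top t)(z_k)-(qW^\top t)(z_k')\}.$$
Conditioning on the first half and using (6) gives
$$E|(I-Q)x|^2\lesssim K\,Eb\lesssim\theta KJ,\qquad E|y|^2\lesssim\theta KJ.$$
By Lemma 3(i), $|x|^2\asymp KJ$ with probability $1-O(1/J)$. So for $c$ small enough in terms of $\epsilon$, Markov's inequality gives $\Delta\gtrsim KJ$ with probability at least $1-\epsilon^2/2$.

Next put
$$M^2=\frac1K\sum_k\{f(z_k)^2+f(z_k')^2\}+\lambda_J\|h_x\|^2.$$
By Lemma 3(ii) and (6), each $f(z_k)^2$ and $f(z_k')^2$ has mean $O(KJ)$. By (7) and $\operatorname{Cov}(x)\preceq CKI$, so does $\lambda_J\|h_x\|^2$. Thus $M^2\lesssim KJ/\epsilon^2$ with probability at least $1-\epsilon^2/2$.

*Step 3: comparing the weights.* For any $w$,
$$\langle q,f\rangle_K-\langle\alpha,h_x\rangle=-\langle Kw-q,f\rangle_K-\langle\Pi r_w,h_x\rangle,$$
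because $h_x$ lies in the range of $\Pi$. Let
$$F=\inf_w\{\mathcal E(w)+\|\Pi r_w\|^2/\lambda_J\}.$$
By Cauchy–Schwarz, the left side of the preceding identity is at most $M\sqrt F$ in absolute value. The same holds for the second sample, since $h_x$ also lies in the range of $\Pi'$. Subtracting gives
$$\Delta/K\le M(\sqrt F+\sqrt{F'}).$$

By Step 2, $\max(F,F')\ge c_1\epsilon^2J/K$ with probability at least $1-\epsilon^2$, for a constant $c_1>0$. Given the first half, $F$ and $F'$ are i.i.d. Jensen's inequality therefore yields
$$P(F<c_1\epsilon^2J/K)^2\le P\{\max(F,F')<c_1\epsilon^2J/K\}\le\epsilon^2.$$
Taking $c\le c_1\epsilon^2$ proves (i).

**Part (ii).** Choose $\tau$ with $D(\tau)=K$. Then $\lambda_j<\tau$ for $j>K$, so $\tau\ge\Lambda_K/K$. Put $b_j=\min(1,\lambda_j/\tau)$ and $\widetilde\phi=(\sqrt{b_j}\phi_j)_{j\ge1}$. By (4), $|\widetilde\phi|^2\asymp K$.

Lemma 3 applies, with $J=L=K$, to
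$$x=\sum_k\{(q\widetilde\phi)(z_k)-E[q\widetilde\phi]\}.$$
Define
$$h=\frac1K\sum_j\sqrt{b_j/\lambda_j}\,x_j\chi_j,\qquad f=Th=\langle x,\widetilde\phi\rangle/K.$$
Then
$$\langle q,f\rangle_K-\langle\alpha,h\rangle=|x|^2/K^2,\qquad\tau\|h\|^2\le|x|^2/K^2.$$
By Lemma 3, $|x|^2/K^2\asymp1$ with probability $1-O(1/K)$, and $E\|f\|_K^2\lesssim1$. For every $w$,
$$|x|^2/K^2\le\mathcal E(w)^{1/2}\|f\|_K+\|r_w\|\,\|h\|.$$
Markov's inequality now gives $\mathcal E(w)+\|r_w\|^2/\tau\ge c$ for all $w$, with probability at least $1-\epsilon$. Finally, $1/\tau\le K/\Lambda_K$. ∎

### B.3 Proofs of Theorem 2 and Corollary 1

Let $J$ satisfy the conditions of Theorem 1(i). That theorem and Lemma 2 give, with probability at least $1-\epsilon$,
$$\mathcal E_K\ge cJ/K-O_p(K^{-2\gamma})\,\delta_K^2/\lambda_J.\tag{8}$$

**Theorem 2(a).** In both cases $\Lambda_J=O(J\lambda_J)$, so $J=\lfloor c'K\rfloor$ is admissible for a small $c'\le1/4$ depending on $\epsilon$. It suffices to show that the last term of (8) is $o_p(1)$.

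For a power law, $D(\tau)\lesssim\tau^{-1/a}$. Lemma 2 gives $\delta_K^2=O_p\{K^{-a}(\log K)^{2a}\}$, which is enough.

For normal $U$, the eigenvalue at frequency $l$ is $e^{-sl^2}$ for some $s>0$. Let $L=\lfloor K/4\rfloor$. With probability tending to one, all distances between types exceed $K^{-3}$. The trigonometric Lagrange polynomials $\ell_k$ of degree $L$ on the first $2L+1$ types are then bounded by $K^{6L}$. The weights $w_k=\int q\ell_k\,dG$ reproduce the Fourier coefficients of $q$ up to frequency $L$. Hence
$$\delta_K^2\le\exp\{O(K\log K)-sL^2\}.$$
Since $\lambda_J\ge e^{-sK^2/64}$, this is $o(\lambda_J)$.

**Theorem 2(b).** By Lemma 1, $\mathcal E_K\to0$ in probability. Increase $B$ so that $B\ge2$ and $j^B\lambda_j$ is unbounded.

Suppose that $\Lambda_{2J}/\Lambda_J$ does not tend to one. Then for some $u>0$ and infinitely many $J_0$,
$$u\Lambda_{J_0}\le\Lambda_{J_0}-\Lambda_{2J_0}\le J_0\lambda_{J_0}.$$
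Let $J$ maximize $j^B\lambda_j$ over $j\le J_0$. Then $J\to\infty$ with $J_0$, and $\lambda_j\le\lambda_J(J/j)^B$ for $j\le J_0$. Consequently
$$\Lambda_J\le J\lambda_J+J_0\lambda_{J_0}/u\le(1+1/u)J\lambda_J.$$

Take $\epsilon=1/2$ and $K=\lceil(2+1/u)J/c\rceil$, so that $J$ is admissible. For $\tau=\lambda_J(\log K)^{2B}$, the same bounds give $D(\tau)\lesssim K/\log^2K$. By Lemma 2, the last term of (8) is $o_p(1)$. Thus $\mathcal E_K$ does not tend to zero along this subsequence, a contradiction.

We conclude that $\Lambda_{2J}/\Lambda_J\to1$, which implies $\Lambda_K=K^{-o(1)}$. Theorem 1(ii), (2) and $\mathcal E_K\to0$ give $\Lambda_K/(K\delta_K^2)=O_p(1)$. The claim follows.

If $\bar p_K$ is replaced by $1$ in (1), then $\Pi r_{w^K}=0$ and the last term of (8) disappears. One may then take $J=J_0$. This proves the remark after Theorem 2.

**Theorem 2(c).** Since $\Lambda_j\to0$,
$$\sum_j\lambda_j/\Lambda_j\ge\sum_j\log(\Lambda_{j-1}/\Lambda_j)=\infty.$$
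So infinitely many $J$ satisfy $\Lambda_J/\lambda_J\le J(\log J)^{1+\eta/3}$. For these, set $K=\lceil J(\log J)^{1+\eta/2}\rceil$. Then $J$ is eventually admissible.

With $\tau=\lambda_J\log^2K$, we have $D(\tau)\le J+\Lambda_J/\tau=o(K/\log K)$. The last term of (8) is therefore $O_p(K^{-2\gamma}\log^2K)$. As $J/K\asymp(\log K)^{-1-\eta/2}$, the claim follows. ∎

**Corollary 1.** By (3),
$$\mathcal E_K=\langle q_K-q,T(\beta_K-\beta)\rangle_K\le O_p(K^{-1/2})\,\|\beta_K-\beta\|.$$
If $\|\beta_K\|=O_p(1)$, this contradicts Theorem 2(c).

Now suppose that $\|\widehat\beta\|_\infty=O_p(\sigma_K)$. By (3) and Lemma 1,
$$\|q_K-T\widehat\beta\|_K^2\ge\mathcal E_K-2|\langle q_K-q,T(\widehat\beta-\beta)\rangle_K|\ge\mathcal E_K-O_p(K^{-1/2})(1+\mathcal E_K^{1/2}).$$
When $1/\mathcal E_K=O_p(1)$, the right side is $\{1-o_p(1)\}\mathcal E_K$, which is not $o_p(1)$. ∎

### B.4 Proof of Theorem 3

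**The conditions.** Haar functions of level $l$ have disjoint supports and height $2^{l/2}$. Each of the three spectra satisfies
$$\sum_{l\ge0}\sqrt{(l+1)\,2^l\lambda_{2^l+1}}<\infty.$$
Hence $1/2\le p_z\le3/2$ for small $c_0$. The largest of $2^l$ averages of $K$ signs has mean absolute value $O(\sqrt{(l+1)/K})$. So P1 holds with $\gamma=1/2$. Since $\phi_1=1$ and $\phi_j=\xi_j$, P3 holds with $\zeta=1$.

Write $\alpha=\sum_{j\le r}\sqrt{\lambda_j}\,v_j\chi_j$. Then P2 holds with $q=\sum_{j\le r}v_j\phi_j$ and $\beta=\sum_{j\le r}v_j\chi_j/\sqrt{\lambda_j}$.

Multiply each $p_k$ and its weight by an independent random sign. This changes neither the imbalance nor $|w|$. The coefficients then form a $K\times\infty$ matrix $\Xi$ of independent signs. Denote its columns by $\Xi_j$ and its first $J$ columns by $\Xi_{\le J}$.

**Reduction for (a) and (c).** Put
$$H_J=\sum_{j>J}\lambda_j\Xi_j\Xi_j^\top,\qquad H=H_r,\qquad\mathsf D=\operatorname{diag}(\lambda_1,\dots,\lambda_r).$$
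Then
$$\|r_w\|^2=|\mathsf D^{1/2}(v-\Xi_{\le r}^\top w)|^2+w^\top Hw.$$
Its minimizer and minimum are
$$w^0=H^{-1}\Xi_{\le r}Z^{-1}v,\qquad\|r_{w^0}\|^2=v^\top Z^{-1}v,\qquad Z=\mathsf D^{-1}+\Xi_{\le r}^\top H^{-1}\Xi_{\le r}.$$

We show below that, with probability tending to one,
$$H\succeq c\Lambda_KI,\qquad\operatorname{tr}H^{-1}\ge cK/\Lambda_K.\tag{9}$$
The matrix $\Xi_{\le r}$ is independent of $H$. For $i=1,2$, the entries of $\Xi_{\le r}^\top H^{-i}\Xi_{\le r}$ have conditional variance at most $2\operatorname{tr}H^{-2i}$. So (9) implies
$$\Xi_{\le r}^\top H^{-i}\Xi_{\le r}=(\operatorname{tr}H^{-i})\{I+O_p(K^{-1/2})\}.$$
Therefore
$$K|w^0|^2=\|q\|^2\,\frac{K\operatorname{tr}H^{-2}}{(\operatorname{tr}H^{-1})^2}+O_p(K^{-1/2}),\qquad\delta_K^2\asymp_p\frac{\Lambda_K}K.\tag{10}$$
By Lemma 2,
$$c\Lambda_K|w^K-w^0|^2\le\|\Pi r_{w^K}\|^2=O_p(\Lambda_K/K^2).$$
Thus (10) also holds with $\|q_K\|_K^2=K|w^K|^2$ on the left.

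We use one concentration bound, as in Bartlett et al. (2020). For a unit vector $u$, the form $u^\top H_Ju$ is a weighted sum of independent subexponential variables. Bernstein's inequality and a net of size $9^K$ give, with probability at least $1-2e^{-K}$,
$$\|H_J-\Lambda_JI\|\le C\Big\{K\lambda_{J+1}+\Big(K\sum_{j>J}\lambda_j^2\Big)^{1/2}\Big\}.\tag{11}$$

**Part (a).** Let $s_K=K\lambda_K\asymp\Lambda_K$. For a large fixed integer $M$, (11) shows that all eigenvalues of $H_{MK}$ are of order $M^{1-a}s_K$. This proves the first part of (9).

For $t>0$, define
$$m_K(t)=K^{-1}\operatorname{tr}(H/s_K+t)^{-1}.$$
Deleting the columns $j\le K/M$ changes $m_K(t)$ by at most $1/(Mt)$, by a rank bound. Deleting the columns $j>MK$ changes it by $O(M^{1-a}/t^2)$.

For the remaining columns we use the Marchenko–Pastur theorem (Silverstein and Bai, 1995). Suppose the number of columns divided by $K$ tends to $y\in(0,\infty)$, and nonnegative weights $x_j$ have limiting distribution $\nu$. Then the normalized trace of $(K^{-1}\sum_jx_j\Xi_j\Xi_j^\top+t)^{-1}$ converges to the positive solution of
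$$\frac1m=t+y\int\frac{x}{1+xm}\,d\nu(x).$$
Here $x_j=(j/K)^{-a}$, so the equation is
$$\frac1m=t+\int_{1/M}^M\frac{du}{u^a+m}.$$
Letting $M\to\infty$ shows that $m_K(t)\to m(t)$ in probability, where
$$1=t\,m(t)+c_a\,m(t)^{1/a},\qquad c_a=\int_0^\infty\frac{du}{1+u^a}.$$

The lower bound on $H$ bounds $m_K$ and its first two derivatives on $[0,\infty)$. Hence $m_K(0)\to m(0)>0$ and $m_K'(0)\to m'(0)$. This completes (9). Differentiating the equation at zero gives $-m'(0)=a\,m(0)^2$. Therefore
$$\frac{K\operatorname{tr}H^{-2}}{(\operatorname{tr}H^{-1})^2}=\frac{-m_K'(0)}{m_K(0)^2}\to a.$$
Part (a) follows from (10) and Lemma 1.

**Part (c).** Here $\Lambda_J\asymp(\log J)^{-3}$. Take $J=\lceil MK/\log K\rceil$ with $M$ large and fixed. By (11), the eigenvalues of $H_J/\Lambda_J$ lie in $[1/2,2]$ with probability tending to one. Also,
$$E\|H_J/\Lambda_J-I\|_F^2\le K^2\Lambda_J^{-2}\sum_{j>J}\lambda_j^2=O(K/\log K).$$
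The matrix $\Lambda_J(H_J^{-1}-H^{-1})$ has rank at most $J$ and norm at most $2$. Hence
$$\|\Lambda_JH^{-1}-I\|_F^2=O_p(K/\log K).$$
This proves (9). It also shows that the trace ratio in (10) is $1+O_p(1/\log K)$, since that ratio is one plus the squared coefficient of variation of the eigenvalues of $H^{-1}$. Lemma 1 gives $\mathcal E_K=O_p(1/\log K)$.

For the matching lower bound, apply (8) with $J=\lfloor c'K/\log K\rfloor$. This $J$ is admissible for small $c'$, and $\delta_K^2/\lambda_J=O_p(1)$.

**Part (b).** Fix $u\in(0,1/2)$. Put $J=\lfloor(1-2u)K\rfloor$ and $J'=\lfloor(1-u)K\rfloor$, and pad $v$ with zeros. By Bai and Yin (1993), the smallest eigenvalue of $K^{-1}\Xi_{\le J'}^\top\Xi_{\le J'}$ tends to $(1-\sqrt{1-u})^2>0$.

The shortest solution of $\Xi_{\le J'}^\top w=v$ therefore has $|w|^2=O_p(1/K)$. It is independent of the remaining columns, so its squared imbalance has conditional mean $|w|^2\Lambda_{J'}$. Hence $\delta_K^2=O_p(\Lambda_{J'}/K)=o_p(\lambda_J)$.

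It follows that $\widehat v=\Xi_{\le J}^\top w^K$ satisfies $|\widehat v-v|^2\le\|r_{w^K}\|^2/\lambda_J=o_p(1)$. Moreover,
$$K|w^K|^2\ge\widehat v^\top(K^{-1}\Xi_{\le J}^\top\Xi_{\le J})^{-1}\widehat v.$$
The inverse has norm $O_p(1)$. Its leading $r\times r$ block is $(K^{-1}\Xi_{\le r}^\top P\,\Xi_{\le r})^{-1}$, where $P$ projects orthogonally to columns $r+1,\dots,J$. Since $P$ is independent of $\Xi_{\le r}$ and $K^{-1}\operatorname{tr}P\to2u$, this block tends to $I/(2u)$.

Thus $\|q_K\|_K^2\ge\|q\|^2/(2u)-o_p(1)$. As $u$ is arbitrary, Lemma 1 gives (b). ∎

## Appendix C. Proofs for Section 4

**The effective dimension.** For each $z$,
$$\langle m_z,(\Sigma+\tau)^{-1}m_z\rangle_{\mathbb F}=\sup_{h\ne0}\frac{Th(z)^2}{\|Th\|^2+\tau\|h\|_{\mathbb F}^2}.$$
Since $\|h\|\lesssim\|h\|_{\mathbb F}$, this is at most a constant times $\sum_j\lambda_j\phi_j(z)^2/(\lambda_j+\tau)$. Under P3, (4) gives $\mathcal N(\tau)\lesssim D(\tau)$.

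**Proof of Theorem 4.** Until the lower bound, vector norms and inner products are those of $\mathbb F$. All stochastic orders are uniform over $\mathcal P$.

Write $\mathcal N=\mathcal N(\tau)$ and $R=(\Sigma+\tau)^{-1/2}$. The choice of $\tau$ implies
$$\frac\rho\tau\to0,\qquad N\tau^2\to0,\qquad n\tau\mathcal N\to0,\qquad\frac{\mathcal N}{\sqrt K}\to0,\qquad\frac{\mathcal N}{N\tau}\to0.\tag{12}$$

*Step 1: the operator.* Let $u_{ki}=\kappa_{X_{ki}}-m_{z_k}$, with cell average $\bar u_k$. Use the convention $(f\otimes g)h=f\langle g,h\rangle$. Then
$$\widehat\Sigma=\Sigma_K+L+L^*+W,\qquad\Sigma_K=\frac1K\sum_km_{z_k}\otimes m_{z_k},\qquad L=\frac1K\sum_km_{z_k}\otimes\bar u_k,$$
where $W$ averages $u_{ki}\otimes u_{kj}$ over $k$ and $i\ne j$. Terms of $W$ from different unordered pairs are orthogonal in mean square. Second moments give
$$E\|R(\Sigma_K-\Sigma)R\|_{HS}^2\le\frac{\mathcal N^2}K,\qquad E\|RL\|_{HS}^2\lesssim\frac{\mathcal N}N,\qquad E\|W\|_{HS}^2\lesssim\rho^2.$$
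Since $\|R\|\le\tau^{-1/2}$, (12) yields $\|R(\widehat\Sigma-\Sigma)R\|=o_p(1)$. In particular, $\widehat\Sigma+\tau$ is invertible with probability tending to one.

*Step 2: the dual solution.* By P2 and M1, $\psi(h)=\langle\Sigma\beta,h\rangle$ on $\mathbb F$. Put $\widetilde\beta=(\widehat\Sigma+\tau)^{-1}\Sigma\beta$. Then
$$\widetilde\beta-\beta=-(\widehat\Sigma+\tau)^{-1}\{(\widehat\Sigma-\Sigma)\beta+\tau\beta\}.$$
Because $q$ is bounded,
$$\|R(\Sigma_K-\Sigma)\beta\|+\|RL\beta\|+\|RW\beta\|+\tau\|R\beta\|=O_p(\sqrt{\mathcal N/K}+\sqrt\tau).$$

For the remaining term, let $\Gamma=E[\kappa_X\otimes\kappa_X]$, which has finite trace. Since $L^*\beta=K^{-1}\sum_kq(z_k)\bar u_k$,
$$E\|RL^*\beta\|^2\lesssim N^{-1}\operatorname{tr}(R^2\Gamma).$$
As $\tau\to0$, the operator $\tau R^2$ converges strongly to the projection onto $\ker\Sigma$. Injectivity of $T$ gives $\ker\Sigma=\ker\Gamma$. Hence $\tau\operatorname{tr}(R^2\Gamma)\to0$.

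Combining these bounds with Step 1 and (12) gives
$$\|R^{-1}(\widetilde\beta-\beta)\|=o_p\{(N\tau)^{-1/2}\}.\tag{13}$$

*Step 3: the expansion.* We have
$$e:=\widehat b-\widehat\Sigma h^\star=\frac1N\sum_{k,i}m_{z_k}\varepsilon_{ki}+e_2,$$
where $e_2$ averages $u_{ki}\varepsilon_{kj}$ over $k$ and $i\ne j$. As for $W$, $E\|e_2\|^2\lesssim\rho^2$. Therefore
$$\|R(e-\tau h^\star)\|=O_p(\sqrt{\mathcal N/N}+\rho/\sqrt\tau+\sqrt\tau)=O_p(\sqrt\tau).$$
By (13),
$$\widehat\psi-\psi(h^\star)=\langle\widetilde\beta,e-\tau h^\star\rangle=\langle\beta,e-\tau h^\star\rangle+o_p(N^{-1/2}).$$
Both $\rho$ and $\tau$ are $o(N^{-1/2})$, and $\langle\beta,m_z\rangle=q(z)$. This proves the expansion.

The variables $q(z_k)n^{-1/2}\sum_i\varepsilon_{ki}$ are i.i.d. and centered, with uniformly bounded fourth moments. Their variance is at most $V$, with equality when $E[\varepsilon^2\mid z]=\sigma^2$. Lyapunov's theorem gives the uniform normal limit. The variance bound shows that the limiting truncated risk is at most $V$ for each $M$.

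*Step 4: the lower bound.* Fix $\sigma_0\in(0,\sigma)$ and let
$$Y=t\,q(z)+\sigma_0\upsilon,$$
where $\upsilon$ is standard normal and independent of $(X,z)$. This corresponds to
$$h^\star=t\beta,\qquad\varepsilon=\sigma_0\upsilon+t\{q(z)-\beta(X)\}.$$
Since $\beta$ is bounded and $T\beta=q$, it belongs to $\mathcal P$ for small $|t|$. Its target is $t\,E[q^2]$.

Reveal the types to the estimator, which can only lower the minimax risk. The log likelihood ratio of $t=u/\sqrt N$ against $t=0$ is
$$\frac u{\sigma_0^2\sqrt N}\sum_{k,i}q(z_k)Y_{ki}-\frac{u^2}{2\sigma_0^2}\|q\|_K^2.$$
The submodel is thus locally asymptotically normal with information $E[q^2]/\sigma_0^2$.

By the local asymptotic minimax theorem (Hájek, 1972), the limiting maximal risk of any estimator under a bounded bowl-shaped loss is at least the risk of the efficient Gaussian limit. Here that is $E\min\{\sigma_0^2E[q^2]\,\upsilon^2,M\}$. Letting $M\to\infty$ and $\sigma_0\uparrow\sigma$ gives $V$. ∎

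**Proof of Corollary 2.** The infinite sign matrix $\Xi$ almost surely contains every sign vector as a column. It therefore has rank $K$, which is surjectivity. Theorem 3(a) gives $N\delta_K^2=O_p(nK^{1-a})=o_p(1)$ and $\sigma_K^2\to aV$.

The kernel of $\mathbb F$ is bounded because $\sum_jj^{-a}\chi_j(x)^2\lesssim\sum_l2^{l(1-a)}<\infty$. Condition M1 holds because $\beta$ is a finite Haar sum. Finally,
$$\mathcal N(\tau)=\sum_j\frac{\lambda_jj^{-a}}{\lambda_jj^{-a}+\tau}\lesssim\tau^{-1/(2a)}.$$
Thus $\mathcal N(\rho)\lesssim(n\sqrt K)^{1/(2a)}=o(\sqrt K)$. So M2 holds and Theorem 4 applies. ∎
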